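# Comparing Tests under Symbolic Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when one diagnostic test is better than another for every decision maker who describes uncertainty by symbolic probability (SP) and ranks acts by the binary utility of Giang and Sandilya. For numerical probability, Blackwell's theorem says that the second test must be a garbling of the first. We study a class of SP calculi that contains probability, possibility, Spohn's calculus, Boolean algebras and their products. In this class, Blackwell's theorem holds if and only if the calculus obeys a weak cancellation law. Possibility with the product obeys the law, and possibility with the minimum does not. Where the law fails, the theorem is restored by garbling in a larger calculus. We also show that the neutral prize is indispensable: without it, the theorem holds exactly when support sum is cancellative.

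## 1 Introduction

Darwiche and Ginsberg [3] introduced SP as a way to reason in the Bayesian style with partially ordered *supports* in place of numbers. Giang and Sandilya [5] gave it a decision theory. They reduce each act to a canonical one with a best, a neutral and a worst prize. The *binary* utility of the act consists of the supports of the best and the worst prize. They name the choice of diagnostic tests as an intended application.

That application raises a question which, to our knowledge, has not been asked. When do all such decision makers agree that one test is better than another? The classical answer [1] rests on separating hyperplanes, and SP has no subtraction with which to build them. We show that the two components of binary utility can serve as the two sides of a separating inequality. For the calculi defined below, we determine exactly when this yields Blackwell's theorem (theorem 2), what replaces it otherwise (theorem 3), and when the neutral prize is needed (theorem 4).

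Section 2 describes the calculi and their arithmetic. Section 3 defines the comparison of tests and proves the theorems. Section 4 discusses related works, and section 5 concludes.

Our notation is as follows. $\mathcal S$ is the support set, with top $\top$ and bottom $\bot$, and $R$ is a semiring that contains it. $\Theta$ is a finite set of states. $P,Q$ are tests, $M$ is a garbling matrix and $\sigma,\tau$ are policies. The letters $g$ and $l$ refer to gain and loss.

## 2 Symbolic probability

A *calculus* is a set $\mathcal S$ with distinct elements $\bot,\top$, a partial sum $\oplus$ and a total product $\otimes$ that satisfy five conditions. We write $\alpha\le\beta$ if $\beta=\alpha\oplus\gamma$ for some $\gamma$.

(S1) $\oplus$ is commutative and associative, each side being defined when the other is, and has identity $\bot$. The relation $\le$ is a partial order with greatest element $\top$.

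(S2) $\otimes$ is commutative and associative, with identity $\top$ and zero $\bot$. If $\beta\oplus\gamma$ is defined, then $(\alpha\otimes\beta)\oplus(\alpha\otimes\gamma)$ is defined and equals $\alpha\otimes(\beta\oplus\gamma)$.

(S3) If $\alpha\le\beta$ then $\alpha=\gamma\otimes\beta$ for some $\gamma$.

(S4) There is $\eta$ with $\eta\oplus\eta=\top$.

(S5) For all $\alpha,\beta$ there are $\lambda,\mu$ with $\lambda\oplus\mu=\top$, $\lambda\otimes\alpha\le\lambda\otimes\beta$ and $\mu\otimes\beta\le\mu\otimes\alpha$.

S1–S3 are the algebraic laws of SP. We impose them on all supports, so that tests and roulettes can be combined freely. S3 provides conditional supports, which need not be unique.

S4 and S5 are our additional assumptions. S4 provides a fair coin. S5 says that any two supports become comparable on each side of a suitable roulette event. It is automatic in a totally ordered calculus, which we call a *chain*.

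Examples are real and hyperreal probability, Spohn's calculus [12], possibility ($[0,1]$ with maximum and a continuous t-norm), and Boolean algebras with join and meet. Products of calculi are calculi. In particular, so is Halpern's domain of functions from a set of priors to $[0,1]$ [8].

It is convenient to make the sum total. By S4, multiplication by $\eta$ is injective and $(\eta\otimes\alpha)\oplus(\eta\otimes\beta)$ is always defined. Hence the formal multiples $2^k\alpha$, with $2^k\alpha$ identified with $2^{k+1}(\eta\otimes\alpha)$, form a commutative semiring $R$. We use ordinary arithmetic notation in $R$, and write $x\le y$ if $y=x+d$ for some $d$.

Then $\mathcal S=\{x\in R: x\le1\}$, and $\alpha\oplus\beta$ is defined exactly when $\alpha+\beta\le 1$. By scaling, antisymmetry, S3 and S5 hold throughout $R$. Every element is bounded by an integer, and every $x\ge\frac12$ is invertible by S3. When $\oplus$ is maximum, $2=1=\frac12$. We say that $x$ *absorbs* $d$ if $x+d=x$.

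The following law will be decisive. A calculus is *regular* if, whenever $\gamma(\alpha+\beta)=\gamma\alpha$, there are $\lambda,\mu$ with

$$\lambda+\mu=1,\qquad \lambda(\alpha+\beta)=\lambda\alpha,\qquad \mu\gamma\beta=0. \tag{1}$$

By scaling, it does not matter whether this is required in $\mathcal S$ or in $R$. In a chain one of $\lambda,\mu$ is invertible, so regularity becomes

$$\alpha<\alpha+\beta\ \text{ and }\ \gamma\beta\ne0\quad\Longrightarrow\quad\gamma\alpha<\gamma(\alpha+\beta). \tag{2}$$

That is, multiplication can hide an increment only by making it impossible.

A calculus is regular if sums cancel or if nonzero factors cancel. This covers probability and Spohn's calculus. Boolean algebras are regular (take $\lambda=\gamma$, $\mu=\neg\gamma$), and so are products of regular calculi.

Our first lemma reduces partial orders to chains. For a maximal ideal $\mathfrak m$ of $R$, write $x\le_{\mathfrak m}y$ if $sx\le sy$ for some $s\notin\mathfrak m$. As in rings, the complement of $\mathfrak m$ is closed under products. So $\le_{\mathfrak m}$ is a preorder compatible with both operations. Let $R_{\mathfrak m}$ be the quotient by the associated equivalence.

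**Lemma 1** *Each $R_{\mathfrak m}$ is the semiring of a chain, which is regular if $\mathcal S$ is. Moreover:*

*(a) An inequality holds in $R$ if it holds in every $R_{\mathfrak m}$.*

*(b) A vector $q$ is a linear combination of $v_1,\dots,v_m$ over $R$ if it is one over every $R_{\mathfrak m}$.*

*(c) If in every $R_{\mathfrak m}$ either $x=y$ or $x'=y'$, then $\lambda x=\lambda y$ and $\mu x'=\mu y'$ for some $\lambda+\mu=1$.*

**Proof:** If $\lambda+\mu=1$, one of $\lambda,\mu$ is outside $\mathfrak m$. So $\le_{\mathfrak m}$ is total by S5. If $sy=sx+d$, then $d=sz$ for some $z$ by S3, and $y=x+z$ in $R_{\mathfrak m}$. Thus the order of $R_{\mathfrak m}$ is the one defined by its sum, and S3 is inherited. If $s\gamma(\alpha+\beta)=s\gamma\alpha$ with $s\notin\mathfrak m$, then eq. 1 for $s\gamma$ gives $\alpha+\beta=\alpha$ or $\gamma\beta=0$ in $R_{\mathfrak m}$. So regularity is inherited too.

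For (a), consider the ideal $\{s: sx\le sy\}$. For (b), consider the ideal of all $s$ such that $sq$ is a linear combination of the $v_j$. For (c), consider the sum of the ideals $\{s:sx=sy\}$ and $\{s:sx'=sy'\}$. In each case the ideal lies in no maximal ideal, so it contains $1$. ∎

**Lemma 2** *Let $n$ be a positive integer.*

*(a) If $z$ absorbs $d$ and $z\le nx$, then $x$ absorbs $d$.*

*(b) In a chain, $x+z\le y+z$ and $z\le ny$ imply $x\le y$.*

*(c) If $x=y+d$, then $y=\alpha x$ and $d=\beta x$ for some $\alpha+\beta=1$.*

*(d) Suppose $\alpha\le1$ and $\alpha\gamma=\gamma=\gamma+\delta$. If $\alpha^nx\le y$ and $x\le y+n\delta$, then $x\le y$.*

**Proof:** (a) From $z+nd=z$ we see that $z/n$ absorbs $d$, and $z/n\le x$.

(b) If $x=y+d$, then $y+z$ absorbs $d$. By (a), so does $y$.

(c) By S5 and S3, choose $\lambda+\mu=1$ and $s,t$ with $\lambda d=s\lambda y$ and $\mu y=t\mu d$. Take
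$$\alpha=\frac{\lambda}{1+s}+\frac{\mu t}{1+t},\qquad \beta=\frac{\lambda s}{1+s}+\frac{\mu}{1+t}.$$

(d) By lemma 1(a) we may work in a chain. If $y\ge\gamma$, then $y$ absorbs $\delta$ and we are done. If $y<\gamma$, let $z=\min(x,\gamma)$. As $z$ is a multiple of $\gamma$, we have $z=\alpha^nz\le y<\gamma$. So $x=z\le y$. ∎

By lemma 2(c), replacing $\gamma$ with $\gamma(\alpha+\beta)$, it suffices to check regularity when $\alpha+\beta=1$. With $\delta=\gamma\beta$, the premise then gives

$$\alpha\gamma=\gamma=\gamma+\delta, \tag{3}$$

and the required conclusion is $\lambda\alpha=\lambda$ and $\mu\delta=0$ for some $\lambda+\mu=1$.

We end the section with an example in Spohn's calculus. The supports are $1>\epsilon>\epsilon^2>\dots>0$ and the sum is maximum. Table 1 gives the supports of the results of two tests. A positive result of $Q$ is rarer than one of $P$, but it is stronger evidence of illness. We will see that only a decision maker who has a neutral prize can benefit from this.

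| | $P$ negative | $P$ positive | $Q$ negative | $Q$ positive |
|---|---|---|---|---|
| Ill | $1$ | $\epsilon$ | $1$ | $\epsilon^2$ |
| Healthy | $1$ | $\epsilon^2$ | $1$ | $\epsilon^4$ |

Table 1: Two tests

## 3 Comparing tests with symbolic probability

A finite matrix of supports is *stochastic* if each row sums to $1$. It is *pure* if each row has one entry $1$ and all others $0$. A *mixture* is a linear combination whose weights sum to $1$. The stochastic matrices are exactly the mixtures of pure ones: to obtain $\sigma$, give the matrix of a function $d$ the weight $\prod_y\sigma(y,d(y))$.

A *test* is a stochastic matrix whose rows are the states in $\Theta$ and whose columns are results. A *decision problem* consists of a prior $\pi$ with $\sum_\theta\pi(\theta)=1$, a finite set of actions, and utilities $\langle g(\theta,a),l(\theta,a)\rangle$ with $g+l\le1$. These are the supports of the best and the worst prize, and the neutral prize takes the remainder. A *policy* is a stochastic matrix from results to actions. By the utility formula of [5], using test $P$ with policy $\sigma$ has utility

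$$\langle \mathrm{gain},\mathrm{loss}\rangle=\sum_{\theta,a}\pi(\theta)\,(P\sigma)(\theta,a)\,\langle g(\theta,a),l(\theta,a)\rangle .$$

One act is at least as preferred as another if its gain is at least as large and its loss is at least as small.

Since preference is incomplete, a test has no single value, so we compare acts with fair bets $\langle\gamma,\gamma\rangle$. An act has an *edge* if no fair bet is at least as preferred, that is, if $\mathrm{gain}\not\le\mathrm{loss}$. A test *offers an edge* in a problem if one of its policies has an edge. Mixtures preserve the inequality $\mathrm{gain}\le\mathrm{loss}$, so it is enough to look at pure policies.

Formally, we consider three relations between tests.

C1 $Q$ is a *garbling* of $P$ if $Q=PM$ for some stochastic $M$.

C2 $P$ *dominates* $Q$ if, in every problem, for each policy for $Q$ some policy for $P$ is at least as preferred.

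C3 $P$ is *as valuable as* $Q$ if $P$ offers an edge in every problem in which $Q$ does.

C1 implies C2, since $P$ can answer the policy $\tau$ with $M\tau$. Clearly C2 implies C3. For real probability, an edge is a positive expectation of $g-l$. Since payoffs can be shifted and scaled, C3 is then the usual comparison of maximal expected utilities. We say that *Blackwell's theorem holds* in a calculus if C1, C2 and C3 coincide for all tests.

We first put the question in geometric form. A pair of linear forms $g,l$ over $R$ *separates* a vector $q$ from $v_1,\dots,v_m$ if $g(v_j)\le l(v_j)$ for all $j$ but $g(q)\not\le l(q)$.

**Lemma 3** *Let $v_1,\dots,v_m$ be the matrices $PD$, where $D$ ranges over pure matrices from results of $P$ to results of $Q$. Let $q=Q$. Give all these vectors an extra coordinate $x_0=1$. Then C1 holds iff $q$ is a linear combination of the $v_j$. If $q$ can be separated from the $v_j$, then C3 fails.*

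**Proof:** The extra coordinate forces a linear combination to be a mixture, which gives the first claim. Suppose $g,l$ separate. In each of our vectors, the other coordinates sum to $|\Theta|x_0$. So we can spread the coefficients of $x_0$ over them and assume $g_0=l_0=0$. After division by a large integer, $g_{\theta z}+l_{\theta z}\le1$. Take the prior $1/|\Theta|$, the results $z$ of $Q$ as actions, and the utilities $\langle g_{\theta z},l_{\theta z}\rangle$. No pure policy for $P$ has an edge, but the identity policy for $Q$ has one. ∎

To find separating forms, we use Fourier–Motzkin elimination over a ring that may have zero divisors.

**Lemma 4** *Let $O$ be a totally ordered commutative ring in which $0\le a\le b$ implies $a=sb$ for some $s\in[0,1]$. Let $f_1,\dots,f_k$ be affine functions on $O^m$, and let $J_1,\dots,J_k\subseteq O$ be nonempty. Suppose that no $u\in[0,1]^m$ and $e_i\in J_i$ satisfy $f_i(u)\le e_i$ for all $i$. Then there are $w_i\ge0$ such that $\sum w_if_i(u)>\sum w_ie_i$ for all $u\in[0,1]^m$ and all $e_i\in J_i$.*

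**Proof:** We claim there is a finite set $W$ of nonnegative vectors, depending only on the linear parts of the $f_i$, with this property. If the system $f_i\le0$ has no solution in the box, then some $w\in W$ makes $\sum w_if_i$ positive on the box.

We use induction on $m$. For $m=0$, take the unit vectors. Otherwise let $t$ be the last variable, and write each function as $F+at$ with $a>0$ or as $H-bt$ with $b\ge0$. Form a new system from the functions $F$, the functions $H-b$, and one function for each pair of opposite types: $sF+H$ if $b=sa$, or else $F+sH$ where $a=sb$. Here $s\in[0,1]$.

For $t\in[0,1]$, each new function is at most a fixed nonnegative combination of the old ones. So the claim follows by induction once we show that every solution of the new system extends to the old one.

Fix such a solution. Each inequality $F+at\le0$ defines an initial segment of $[0,1]$ containing $0$. Each $H-bt\le0$ defines a final segment containing $1$. It suffices that the smallest initial and final segments meet. If $b=sa$, take $t=1$ when $F+a\le0$, and otherwise solve $at=-F$. If $a=sb$, take $t=0$ when $H\le0$, and otherwise solve $bt=H$. This proves the claim.

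Now suppose that each $w\in W$ violates the conclusion at some point and some $e^w\in\prod J_i$. Let $e$ be the coordinatewise maximum of the $e^w$. By the claim, the system $f_i-e_i\le0$ is solvable, contrary to assumption. ∎

**Theorem 1** *Let $\mathcal S$ be regular, and let $q,v_1,\dots,v_m$ be vectors over $R$ whose coordinate $x_0$ is $1$. If $q$ is not a linear combination of the $v_j$, then it can be separated from them.*

**Proof:** By lemma 1(b), $q$ is not a linear combination over some $R_{\mathfrak m}$. Separating forms over $R_{\mathfrak m}$ lift to $R$: choose representatives, and multiply both by an $s\notin\mathfrak m$ that witnesses all the inequalities $g(v_j)\le_{\mathfrak m}l(v_j)$. So we may assume that $R$ is a chain satisfying eq. 2.

*Case $2=1$.* The sum is maximum. There is a coordinate $k$ with $q_k\ne0$ such that no $j,t$ satisfy both $tv_j\le q$ and $tv_{jk}=q_k$. Otherwise $q$ would be a sum of such vectors $tv_j$.

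Let $B=\{j:v_{jk}\ge q_k\}$. For $j\in B$, choose $t_j$ with $t_jv_{jk}=q_k$, and then $i(j)$ with $b_j:=t_jv_{j,i(j)}>q_{i(j)}$. Let $c\ne0$ be the least of $q_k$ and the $b_j$. Choose $\kappa,\lambda_j$ with $\kappa q_k=c=\lambda_jb_j$, and put

$$g(x)=\kappa x_k,\qquad l(x)=\sum_{j\in B}\lambda_jx_{i(j)}+\sum_{j\notin B}\kappa v_{jk}x_0 .$$

By eq. 2, every term of $l(q)$ is less than $c=g(q)$. For $j\notin B$, clearly $g(v_j)\le l(v_j)$. For $j\in B$, multiplication by $t_j$ sends both $\kappa v_{jk}$ and $\lambda_jv_{j,i(j)}$ to $c$. They are equal by eq. 2, so again $g(v_j)\le l(v_j)$.

*Case $2\ne1$.* Let $O$ be the ring of formal differences of $R$. Write $\bar x$ for the image of $x$, so that $\bar x=\bar y$ iff $x+z=y+z$ for some $z$. With the images as its nonnegative elements, $O$ is a ring of the kind required by lemma 4. By lemma 2(a), $\bar1\ne0$. If $\bar x=\bar y\ge1$, then $x,y\ge\frac12$, so $x=y$ by lemma 2(b).

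Small supports may vanish in $O$, so we first rescale each coordinate. Let $I=\{i:q_i\ne0\}$. For each $j$, choose a solution of $sv_{ji}=q_i$ for every $i\in I$ with $v_{ji}\ge q_i$. Coordinate $0$ is one such $i$. Let $s_j$ be the least chosen solution, obtained at $i(j)$. We can then write

$$s_jv_{ji}=a_{ji}q_i\quad(i\in I),\qquad a_{j,i(j)}=1 .$$

Put $z_j=\sum_{i\notin I}s_jv_{ji}$ and $X_i(u)=\sum_j\bar a_{ji}u_j$. For $x\in R$, let $J(x)=\{\bar d:dx=0\}$. This set is closed under nonnegative multiples, so it is an initial segment of the nonnegative elements of $O$.

We claim that no $u\in[0,2]^m$ satisfies

$$|X_i(u)-1|\in J(q_i)\quad(i\in I),\qquad u_j\in J(z_j)\quad(z_j\ne0).$$

Given such a $u$, choose $t_j$ with $\bar t_j=u_j$ and $t_jz_j=0$. Fix $i\in I$ and let $x=\sum_ja_{ji}t_j$. For some $d$ with $dq_i=0$, one of the equations $x+d=1$ and $x=1+d$ holds in $O$. Both sides are at least $1$ there, so it holds in $R$. Multiplying by $q_i$ gives $\sum_jt_js_jv_{ji}=q_i$. For $i\notin I$ the same equation follows from $t_jz_j=0$. So $q$ is a linear combination, a contradiction.

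Apply lemma 4, with the box rescaled, to the functions $1-X_i$, $X_i-1$ and $u_j$. Call the respective multipliers $p_i,r_i,w_j$, and set $w_j=0$ when $z_j=0$. Let
$$h_j=\max\Big(0,\ \sum_i(p_i-r_i)\bar a_{ji}-w_j\Big).$$
Evaluate at $u_j=2$ when $h_j>0$ and at $u_j=0$ otherwise. For all $e_i\in J(q_i)$ and $e_j'\in J(z_j)$ we get
$$\sum_i(p_i-r_i)-2\sum_jh_j>\sum_i(p_i+r_i)e_i+\sum_jw_je'_j .$$
Now increase $r_{i(j)}$ by $h_j$ for each $j$. Since $q_i\neq0$ implies $e_i\le1$, the new multipliers satisfy

$$\sum_ip_i\bar a_{ji}\le\sum_ir_i\bar a_{ji}+w_j\quad\text{for all } j, \tag{4}$$

$$\Delta:=\sum_i(p_i-r_i)>\sum_i(p_i+r_i)e_i+\sum_jw_je'_j . \tag{5}$$

It remains to return to $R$. Let $n=|I|$ and choose $\rho$ with $\bar\rho=\Delta/(2n)>0$. From now on $p_i,r_i,w_j$ denote representatives in $R$, with $w_j=0$ when $z_j=0$. Choose $c\le1$ such that

$$c(p_i+r_i+\rho)\le q_i\quad(i\in I),\qquad cw_j\le z_j\quad\text{for all } j,$$

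and such that either $c=1$ or one of these is an equality with nonzero right side. To do so, solve as an equation each inequality that fails at $c=1$, and take the least solution.

We claim $c\rho\ne0$. Otherwise $c\neq 1$, so $c\omega=x\ne0$, where $(\omega,x)$ is some $(p_i+r_i,q_i)$ or $(w_j,z_j)$. Then $\rho<\omega$, so $\rho=d\omega$ for some $d$, and $dx=c\rho=0$. Hence $e=2n\bar d$ lies in $J(x)$ and $\bar\omega e=\Delta$. This contradicts eq. 5.

If $\bar x+\bar\rho\le\bar y$, then $x<x+\rho/2<y$. As $c\rho\neq0$, eq. 2 gives

$$\bar x+\bar\rho\le\bar y\quad\Longrightarrow\quad cx<cy. \tag{6}$$

For $i\in I$, choose coefficients with $g_iq_i=cp_i$ and $l_iq_i=c(r_i+\rho)$. For $i\notin I$, put $g_i=0$ and $l_i=1$. Since $(n+1)\bar\rho\le\Delta$, eq. 6 gives
$$l(q)=c\Big(\sum_ir_i+n\rho\Big)<c\sum_ip_i=g(q).$$
By eqs. 4 and 6,
$$s_j\,g(v_j)=c\sum_ip_ia_{ji}<c\Big(\sum_ir_ia_{ji}+\rho+w_j\Big)\le s_j\,l(v_j).$$
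Since $R$ is a chain, $g(v_j)<l(v_j)$. ∎

**Theorem 2** *Blackwell's theorem holds in a calculus if and only if the calculus is regular.*

**Proof:** In a regular calculus, C3 implies C1 by lemma 3 and theorem 1.

Conversely, assume that C3 implies C1. Take supports $\alpha,\gamma,\delta$ as in eq. 3, and note that $1+\delta=1$. With $k=1/(1+\alpha)$, consider the tests

$$P=\begin{pmatrix}\alpha k&k&0\\ \delta&0&1\\ \frac12&\frac12&0\end{pmatrix},\qquad Q=\begin{pmatrix}k&\alpha k&0\\ \delta&0&1\\ \frac12&\frac12&0\end{pmatrix}.$$

Entrywise, $\alpha P\le Q$ and $\alpha Q\le P$. Let $P'$ be $P$ with its first two columns exchanged. It differs from $Q$ only in the position of $\delta$.

Suppose $P$ offers no edge in some problem. Then neither does $P'$. Using any one policy with all three tests, we get

$$\alpha^2\,\mathrm{gain}(Q)\le\alpha\,\mathrm{gain}(P)\le\alpha\,\mathrm{loss}(P)\le\mathrm{loss}(Q),$$
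$$\mathrm{gain}(Q)\le\mathrm{gain}(P')+\delta\le\mathrm{loss}(P')+\delta\le\mathrm{loss}(Q)+2\delta .$$

By lemma 2(d), $Q$ offers no edge. So C3 holds, and $Q=PM$ for some $M$. With $x=M_{12}$ and $y=M_{22}$, the second column of this equation gives

$$x+y=1,\qquad \delta x=0,\qquad y+\alpha x=\alpha=\alpha y+\alpha x .$$

Consider any $R_{\mathfrak m}$. If $x\ge y$ there, then $x$ is invertible and $\delta=0$. Otherwise $y$ is invertible, and lemma 2(b) gives $y\le\alpha y$, so $\alpha=1$. Lemma 1(c) now provides the required $\lambda,\mu$. ∎

In an irregular calculus, C3 is still characterized by garbling, but the garbling may need new supports.

**Theorem 3** *Every calculus $\mathcal S$ embeds in a regular calculus $\mathcal S^*$, with operations preserved and order preserved and reflected, so that for all tests over $\mathcal S$ the following holds. $P$ is as valuable as $Q$ over $\mathcal S$ if and only if $Q$ is a garbling of $P$ over $\mathcal S^*$.*

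**Proof:** For each pair $b\not\le a$ in $R$, choose $\mathfrak m$ with $a<b$ in $R_{\mathfrak m}$. Consider the preorders on $R_{\mathfrak m}$ that extend its order, are compatible with both operations, and do not put $b$ below $a$. By Zorn's lemma there is a maximal one. Its quotient $T$ is a chain.

We show that $T$ is regular. Otherwise eq. 3 holds in $T$ with $\alpha<1$ and $\delta\ne0$. The relations "$\alpha^nx\le y$ for some $n$" and "$x\le y+n\delta$ for some $n$" are compatible preorders that strictly extend the order of $T$. By maximality both put $b$ below $a$. Lemma 2(d) then gives $b\le a$ in $T$, a contradiction.

Let $\mathcal S^*$ be the product of the unit intervals of these chains. It is regular, and the natural map from $\mathcal S$ reflects order by construction.

Suppose $Q=PM$ over $\mathcal S^*$. The utility of any policy for $Q$ is then a mixture, over $\mathcal S^*$, of utilities of pure policies for $P$. If the latter satisfy $\mathrm{gain}\le\mathrm{loss}$, so does the former. Since order is reflected, C3 holds over $\mathcal S$.

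Suppose instead that $Q$ is not a garbling of $P$ over $\mathcal S^*$. Then it is not one over some $T$. Theorem 1 gives forms over $T$ that separate the vectors of lemma 3. Lift them to forms $g,l$ over $R_{\mathfrak m}$.

For some $j$ we may have $x=g(v_j)>y=l(v_j)$, with $x=y$ in $T$. Write $x=y+d$ and choose $\alpha,\beta$ by lemma 2(c). By eq. 2, either $\alpha=1$ or $d=0$ in $T$. In the first case replace $g$ by $\alpha g$. In the second, add $dx_0$ to $l$. This repairs inequality $j$, keeps the inequalities that already hold, and does not change the forms over $T$.

After finitely many repairs the forms separate over $R_{\mathfrak m}$. They lift to $R$ as in theorem 1, so C3 fails by lemma 3. ∎

We turn to the neutral prize. Call a problem *neutral-free* if $g+l=1$ for every state and action.

**Theorem 4** *Let C2′ and C3′ be C2 and C3 restricted to neutral-free problems. The following are equivalent: (i) C3′ implies C1 for all tests; (ii) C2′ implies C1 for all tests; (iii) $\top$ absorbs no support other than $\bot$; (iv) $\oplus$ is cancellative.*

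**Proof:** Clearly (i) implies (ii), and (iv) implies (iii).

Assume (iii), and suppose $x+z\le y+z$. By S5, choose $\lambda+\mu=1$ and $d$ with $\lambda x=\lambda y+d$ and $\mu x\le\mu y$. Then $\lambda(y+z)$ absorbs $d$. By lemma 2(a) so does $1$, hence $d=0$ and $x\le y$. This proves (iv), and so the calculus is regular.

Given any problem, choose $\nu(\theta,a)$ with $g+l+\nu=1$, and add $\nu/2$ to both $g$ and $l$. The new problem is neutral-free. The gain and loss of each policy increase by the same amount, so the same policies have an edge. Thus C3′ implies C3, and theorem 2 gives (i).

Finally, suppose $1+\delta=1$ with $\delta\ne0$. We refute (ii) with the tests
$$P=\begin{pmatrix}1\\1\end{pmatrix},\qquad Q=\begin{pmatrix}1&\delta\\1&0\end{pmatrix}.$$
Garblings of $P$ have equal rows, so C1 fails.

In a neutral-free problem, let $\langle g_a,l_a\rangle$ be the utility of always taking action $a$. Then $g_a+l_a=1$. The pure policy $(a,b)$ for $Q$ has gain at most $g_a+\delta g_b$ and loss at least $l_a$.

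Choose $\lambda+\mu=1$ with $\lambda l_a\le\lambda g_a$ and $\mu g_a\le\mu l_a$. Then $\lambda\le2g_a$ and $\mu\le2l_a$. By lemma 2(a), $g_a$ absorbs $\lambda\delta$ and $l_a$ absorbs $\mu\delta$. So the policy for $P$ that takes $a$ with support $1$ and $b$ with support $\mu\delta$ has utility
$$\langle g_a+\mu\delta g_b,\ l_a+\mu\delta l_b\rangle=\langle g_a+\delta g_b,\ l_a\rangle .$$
It is at least as preferred as $(a,b)$. Taking mixtures gives C2′. ∎

In possibility theory, the failure described by theorem 2 already occurs for dominance.

**Corollary 1** *In a chain whose sum is maximum, C2 implies C1 if and only if the chain is regular. For possibility with a continuous t-norm, this happens if and only if the t-norm is Archimedean, that is, has no idempotent strictly between $0$ and $1$.*

**Proof:** Regularity is sufficient by theorem 2. By eqs. 2 and 3, such a chain is irregular iff $\alpha\gamma=\gamma$ for some $\alpha<1$ and $\gamma\ne0$. In that case let
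$$Q=\begin{pmatrix}1&\alpha&0\\0&\gamma&1\end{pmatrix},\qquad P=\begin{pmatrix}1&\alpha&0&1\\0&\gamma&1&\gamma\end{pmatrix}.$$
The last row of a garbling matrix contains a $1$, but no column of $Q$ lies above the last column of $P$. So C1 fails.

Take a policy for $Q$ with loss $L$. Extend it to $P$ by treating the fourth result either like the second or like the first. Neither extension lowers the gain. Their losses satisfy $\alpha L_1\le L$ and $L_2\le L+\gamma$ respectively. Lemma 2(d), with $\delta=\gamma$, gives $\min(L_1,L_2)\le L$. So C2 holds.

For a continuous t-norm, $\alpha\gamma=\gamma$ implies that the powers of $\alpha$ decrease to an idempotent in $[\gamma,\alpha]$. Conversely, an idempotent strictly between $0$ and $1$ can serve as both $\alpha$ and $\gamma$. ∎

So Blackwell's theorem holds for the product and Łukasiewicz t-norms and fails for the minimum. For the minimum, the cuts $x\mapsto[x\ge c]$, $0<c\le1$, can serve as the quotients $T$ in theorem 3. Hence $P$ is as valuable as $Q$ exactly when each cut of $Q$ is a Boolean garbling of the same cut of $P$.

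Assumption S5 cannot simply be omitted from theorem 2. In the ring $\mathbb R[\xi,\zeta]/(\xi,\zeta)^2$, let $R$ consist of $0$ and the elements with positive constant term. Its unit interval satisfies S1–S4, and it is regular because sums cancel. Let $P$ have rows $(\frac12+\xi,\frac12-\xi)$ and $(\frac12,\frac12)$, and define $Q$ likewise with $\zeta$. The rows of a garbling of $P$ differ by multiples of $\xi$, so C1 fails.

For the pure policies $(a,b)$ and $(b,a)$, loss minus gain has the form $f\pm h\xi$ under $P$ and $f\pm h\zeta$ under $Q$. If $P$ offers no edge, then either $f$ has positive constant term, or $f=h\xi=0$ and hence $h\zeta=0$. In both cases neither policy has an edge under $Q$. So C3 holds.

To finish, we return to table 1. In each column of $P$, the lower entry is at least $\epsilon$ times the upper one. Garbling preserves this property and $Q$ violates it, so theorem 2 promises a problem in which only $Q$ offers an edge.

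Give both states prior support $1$. Let waiting yield the neutral prize. Let treatment have utility $\langle\epsilon,0\rangle$ for an ill patient and $\langle0,1\rangle$ for a healthy one. The pure policies for $P$ have utilities $\langle0,0\rangle$, $\langle\epsilon^2,\epsilon^2\rangle$ and $\langle\epsilon,1\rangle$, and none has an edge. Treating after a positive result of $Q$ has utility $\langle\epsilon^3,\epsilon^4\rangle$, which is an edge. In neutral-free problems, by the last argument of theorem 4 with $\delta=\epsilon^2$, test $Q$ is dominated even by not testing at all.

## 4 Related works

The real case of theorem 2 is the finite form of Blackwell's theorem [1], and lemma 3 follows its usual proof. Li and Zhou [9] extend the theorem to uncertainty-averse preferences. Their tests still have numerical likelihoods, whereas we change the calculus in which the tests are described.

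The closest abstract treatments are categorical. Golubtsov [7] compares stochastic, multivalued and fuzzy information transformers, and relates their informativeness to decision problems with general preferences. Fritz, Gonda, Perrone and Rischel [4] prove a Blackwell–Sherman–Stein theorem in Markov categories, which equates garbling with second-order dominance of standard measures. Our question is whether one particular class of utility functions suffices to detect garbling. Theorems 2 and 4 show that the answer depends on both the calculus and the class.

Binary utility for possibility is due to Giang and Shenoy [6], and Weng [13] axiomatized a version for semirings. In both, the two components sum to $\top$. Giang and Sandilya [5] remove this constraint through the neutral prize. By theorem 4, that change is necessary for Blackwell's theorem whenever sums do not cancel.

Separation by a pair of linear forms is well known in idempotent algebra, from the work of Zimmermann [14] and of Cohen, Gaubert and Quadrat [2]. The case $2=1$ of theorem 1 is a finite version of their argument, and we do not claim it as new. The failure of hyperplane separation in max-min convexity is also known [11]. Maxwell and Smith [10] use Fourier–Motzkin elimination to separate signed convex hulls over stringent hyperfields, under a genericity assumption when the hyperfield is built on an ordered field. Theorem 1 concerns nonnegative vectors. It needs no genericity, and it allows zero divisors, absorption and partial order together. Its reductions to chains use the standard methods of localization and subdirect decomposition.

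## 5 Conclusion

We have characterized when all SP decision makers agree on the comparison of two tests, for every calculus satisfying S1–S5. One test is as valuable as another exactly when the second is a garbling of the first over a fixed extension of the calculus. The extension is unnecessary exactly when the calculus is regular. The neutral prize is unnecessary exactly when sums cancel.

Two questions remain. We have not characterized the calculi in which dominance alone implies garbling, except for chains whose sum is maximum. Nor do we know what replaces regularity when S5 is dropped.
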